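# Rigidity of Temporally Disentangled Representations in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability of causally related latent processes is often derived from the assumption that the latent variables are independent given their past. The assumption is usually defended by appeal to fast sampling. However, it is not known which continuous-time systems satisfy it when both the sampling interval and a nonlinear encoder may be chosen freely. In this work, we answer this question for diffusions with additive noise and a smooth linear-plus-bounded drift. A suitable encoder exists exactly when the system consists of independent scalar diffusions and a linear Gaussian block, where a scalar diffusion may drive the block only if its drift solves Beneš's Riccati equation. Every such encoder is linear up to component-wise maps, and every causal edge between distinct variables is linear with Gaussian noise. Consequently, in a stationary system, conditional independence identifies the representation only if its variables do not interact. For state-dependent noise and bounded drift, we show that no edge survives, under a mild growth condition on the encoder. Without any growth condition, we classify the diffusions that satisfy the assumption at arbitrarily high frame rates.

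## 1 Introduction

Videos and sensor streams are sequences of snapshots of systems that evolve in continuous time. Temporal causal representation learning tries to recover the state variables of such a system, and the influences among them, from an unknown nonlinear mixture. This requires assumptions on the latent dynamics.

Early results assumed mutually independent source processes [1]. LEAP [2] and TDRL [3] replaced this by independence *given the past*, which leaves room for time-delayed causal relations. TDRL proves identifiability for nonparametric transitions in one stationary environment, under a linear independence condition that excludes additive Gaussian noise. Its authors regard conditional independence as natural once the data are recorded at least as fast as the causal mechanisms act.

A continuous-time system acts between any two frames. Its Euler approximation has conditionally independent coordinates if the driving noises are independent, but its exact transition need not. A learner, however, searches over all encoders, and an encoder can remove the dependence that builds up between frames. For a linear Gaussian system, whitening does so at every frame rate. We therefore ask:

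> *Which diffusions, sampled at some rate and viewed through some encoder, are exactly models of the kind that TDRL studies?*

We give three answers, summarized in Table 1. **(1)** For additive noise we obtain a complete classification from a single sampling interval. It contains a nonlinear exceptional family, which stationarity rules out. **(2)** For heterogeneous noise and bounded drift, a single interval forces the encoded variables to decouple. **(3)** For arbitrary smooth elliptic coefficients, the only interaction compatible with arbitrarily fast sampling is a Gaussian rotation. In all three settings, the hypotheses of TDRL's stationary theorem can hold only for sources that do not interact.

**Table 1:** Interactions compatible with conditional independence.

| Noise | Drift | Sampling intervals | Encoder | Possible interactions |
|---|---|---|---|---|
| Additive | Linear plus bounded | One | Any $C^1$ | Linear Gaussian block driven by Beneš sources |
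| Additive | Same, with a stationary law | One | Any $C^1$ | Linear Gaussian block |
| Heterogeneous | Bounded | One | $C^1$, moderate Jacobian | None |
| Any smooth elliptic | Any smooth | A sequence tending to 0 | Smooth, fixed | Isotropic Gaussian rotations |

## 2 Related Work

**Temporal Causal Representation Learning.** Conditional independence given the past remains the basis of recent identifiability results, for example [4]. Other work permits instantaneous relations in exchange for known interventions [5], sparsity [6], or nonstationarity with sparsity [7]. Closest to our setting, Wang et al. [8] identify additive-noise latent diffusions from their continuous path laws in two noise regimes, and estimate them through the Euler approximation. These results concern the *uniqueness* of a representation that is assumed to exist. We characterize its *existence* for the exact sampled process.

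**Sampling of Continuous-Time Systems.** It is well known that sampling and aggregation can create spurious lagged and instantaneous relations [9, 10, 11]. Gong et al. [12] recover linear non-Gaussian dynamics from subsampled data. This literature treats the variables as given. To our knowledge, it does not determine when a nonlinear change of variables, or a cancellation at a special frame rate, removes the instantaneous dependence.

**Diffusions with Gaussian Bridges.** The equation "$\beta'+\beta^2$ is quadratic" is Beneš's condition for a finite-dimensional nonlinear filter [13]. Benjamini and Lee [14] characterized the diffusions that have Brownian bridges, among them the one with drift $\tanh$. The sufficiency part of Theorem 1 uses the known fact that such diffusions have Gaussian bridges. Our main contribution is necessity.

## 3 Problem Formulation

### 3.1 Time Series Generative Model

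The latent state $Z_t\in\mathbb R^n$, $n\ge2$, and the observations $o_i$ follow
$$dZ_t=b(Z_t)\,dt+a(Z_t)^{1/2}\,dW_t,\qquad o_i=g(Z_{i\Delta}).\tag{1}$$
Here $W$ is a standard Brownian motion, $g$ is invertible, and $\Delta>0$ is the sampling interval. The generator is $L=\frac12a:\nabla^2+b\cdot\nabla$. Let $C_b^\infty$ denote the smooth functions that are bounded together with each of their derivatives.

**Additive Model (A).** The matrix $a$ is constant and positive definite, and $b(z)=Az+r(z)$ for an arbitrary matrix $A$ and some $r\in C_b^\infty$. This covers any drift given by a $\tanh$ network with a linear skip connection.

**Heterogeneous Model (H).** Both $a$ and $b$ belong to $C_b^\infty$, and $a\succeq cI$ for some $c>0$.

Neither model requires $a$ to be diagonal. In both, the transition density $p_t(x,y)$ is smooth and positive, and it satisfies Kolmogorov's equations $\partial_tp_t=L_xp_t=L_y^*p_t$.

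### 3.2 Factorizing Encoders

A learned map $\hat g$ produces $\hat z_i=h(Z_{i\Delta})$, where $h=\hat g\circ g$. We call any $C^1$ diffeomorphism $h$ of $\mathbb R^n$ an *encoder*. Two encoders are *equivalent* if they differ by a permutation and component-wise diffeomorphisms.

**Definition 1 (Factorizing Encoder).** An encoder $h$ *factorizes $Z$ at $\Delta$* if, for every initial state, the coordinates of $h(Z_\Delta)$ are mutually independent. A process is *decoupled* if its coordinates are autonomous scalar Markov processes driven by independent noises.

Factorization is the structural assumption of [3]. By the Markov property, conditioning on a longer history changes nothing.

Let $\eta_k=\log p(\hat z_{k,i}\mid\hat z_{i-1})$. The *linear independence condition* of [3, Theorem 1] requires that, for each value of $\hat z_i$, the $2n$ vector functions of $\hat z_{i-1}$
$$\mathbf v_k=\nabla_{\hat z_{i-1}}\frac{\partial\eta_k}{\partial\hat z_{k,i}},\qquad \mathring{\mathbf v}_k=\nabla_{\hat z_{i-1}}\frac{\partial^2\eta_k}{\partial\hat z_{k,i}^2}$$
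be linearly independent.

## 4 Rigidity Theory

We treat the three settings in turn. All proofs are in the Supplement.

### 4.1 Rigidity under Additive Noise

Call a scalar drift $\beta$ a *Beneš drift* if $\beta'+\beta^2$ is a polynomial of degree at most two. Affine functions and $\tanh$ are examples.

**Theorem 1 (Classification under Additive Noise).** *In model (A), the following are equivalent.*

1. *Some encoder factorizes $Z$ at some $\Delta>0$.*
2. *For every $\Delta>0$, some linear encoder factorizes $Z$ at $\Delta$.*
3. *After an invertible linear change of variables, $Z=(\xi,\zeta)\in\mathbb R^m\times\mathbb R^{n-m}$ for some $0\le m\le n$, and*
$$d\xi_k=\beta_k(\xi_k)\,dt+dW_k,\qquad d\zeta=\Big(M\zeta+c_0+\sum_{k=1}^m\xi_kc_k\Big)dt+dW'.\tag{2}$$
*Here $W_1,\dots,W_m,W'$ are independent standard Brownian motions, the matrix $M$ and vectors $c_0,\dots,c_m$ are constant, and for $k\ge1$ we have $c_k=0$ unless $\beta_k$ is a Beneš drift.*

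*Moreover, every factorizing encoder is equivalent to a linear one.*

The proof starts from the far tails of the transition density, which force the encoder to be linear. We then consider the directions in $(x,y)$-space along which one coordinate of the score is essentially constant. Kolmogorov's equations make this subspace invariant under the Hamiltonian flow of the linear part of the dynamics. It therefore has codimension at most two, and a case analysis gives (2).

The criterion is easy to apply. For instance, (2) forces $a^{-1}r$ to be a gradient. Hence the system
$$dZ_1=-Z_1\,dt+dW_1,\qquad dZ_2=(-Z_2+\tanh Z_1)\,dt+dW_2$$
is factorized by no encoder at any frame rate. The next corollary describes the edges that can occur.

**Corollary 1 (Only Linear Gaussian Edges).** *In model (A), let $h$ factorize $Z$ at $\Delta$. Up to equivalence, each $\hat z_{k,i}$ either has no parent other than $\hat z_{k,i-1}$, or is an affine function of $\hat z_{i-1}$ plus independent Gaussian noise. If the linear independence condition holds, then $h(Z)$ is decoupled.*

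The first assertion applies to each domain of a multi-domain data set separately, so distribution shifts do not bring back nonlinear edges. For stationary systems, weakening the linear independence condition does not help either.

**Corollary 2 (Identifiability Excludes Interaction).** *In model (A), suppose that $Z$ has a stationary distribution. A factorizing encoder exists if and only if a linear change of variables splits $Z$ into independent scalar diffusions and one independent Ornstein–Uhlenbeck process. If the factorizing encoder $h$ at $\Delta$ is unique up to equivalence, then $h(Z)$ is decoupled.*

Stationarity cannot be dropped from Corollary 2.

**Proposition 1 (A Transient Exception).** *Let $d\xi=\tanh\xi\,dt+dW_1$ and $d\zeta=\xi\,dt+dW_2$. For each $\Delta$, the unique factorizing encoder up to equivalence is $(\xi,\hat\zeta)$, where $\hat\zeta=\zeta-\frac\Delta2\xi$. It satisfies*
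$$\hat\zeta_\Delta=\hat\zeta_0+\Delta\,\xi_0+\epsilon,\qquad \epsilon\sim N(0,\Delta+\Delta^3/12).$$

Here conditional independence identifies a representation that has a causal edge. That representation mixes the two original variables and depends on the frame rate.

### 4.2 Rigidity under Heterogeneous Noise

When $a$ is diagonal, the Euler approximation of (H) is the heterogeneous noise model of [3, Corollary 1], a principal identifiable example of that paper. The exact process behaves differently.

**Theorem 2 (Decoupling under Heterogeneous Noise).** *In model (H), let $h$ be an encoder with $\log|\det Dh(y)|=o(|y|^2)$ as $|y|\to\infty$. Then $h$ factorizes $Z$ at some $\Delta>0$ if and only if $h(Z)$ is decoupled.*

The growth condition holds for every bi-Lipschitz encoder, including the identity. The proof shows that factorization at one time makes the Riemannian metric $a^{-1}$ flat, which reduces the problem to model (A).

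### 4.3 Rigidity at High Frame Rates

If one representation is required to work at arbitrarily high frame rates, a local argument suffices.

**Theorem 3 (Classification under Fast Sampling).** *Let $a$ and $b$ be smooth, let $a$ be positive definite everywhere, and let $Z$ be non-explosive. A smooth encoder $h$ factorizes $Z$ along a sequence $\Delta_i\to0$ if and only if, after a component-wise change of coordinates, $h(Z)$ splits into autonomous independent blocks, each of which is scalar or has the form*
$$dY=\big((\mu I+\Omega)Y+c\big)\,dt+dW,\qquad \mu\in\mathbb R,\quad\Omega^\top=-\Omega.\tag{3}$$
*In that case $h$ factorizes $Z$ at every $\Delta$.*

The form (3) is preserved by rotations of $Y$. Thus an interacting block is again unidentifiable.

## 5 Conclusion

For the diffusions studied here, exact conditional independence is incompatible with nonlinear causal influence between distinct variables. The discrete-time theorems of [3] remain valid, but applying them to an interacting diffusion needs a separate stability argument, or a model that allows instantaneous dependence.

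**The main limitation** is that our results concern exact factorization. They give no lower bound on the error of an approximate one. We also do not treat jumps or degenerate noise. At a single sampling interval, we leave open general Lipschitz drifts, heterogeneous noise with unbounded drift, and the removal of the Jacobian condition in Theorem 2.

---

# Supplement

We write $p=p_\Delta$ and $|v|_a^2=v^\top av$. A function of $s\in\mathbb R^n$ is *additive* if it is a sum of functions of single coordinates. Additivity is preserved by pointwise limits. By change of variables and continuity, a factorizing encoder has the following property:
$$\text{for every }x,\quad \log p(x,y)-\log|\det Dh(y)|\ \text{ is additive in } s=h(y).\tag{S1}$$

## S1 Proofs for Additive Noise

Put $T=e^{\Delta A}$ and $\Sigma=\int_0^\Delta e^{tA}ae^{tA^\top}dt$. Let $p^0(x,\cdot)$ be the density of $N(Tx,\Sigma)$, which is the transition density when $r=0$. Write $w=(x,y)$ and $R(w)=\log(p/p^0)(w)$.

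### S1.1 A Tail Estimate

**Lemma S1.** $|\nabla R(w)|\le C(1+|w|)^{2/3}$.

*Proof.* We shift paths in the manner of Bismut [15]. By a linear change of variables, assume $a=I$. Put $\lambda=1+|w|$.

The Ornstein–Uhlenbeck bridge from $x$ to $y$ is $m^w+B$. Here $m^w$ is a smooth deterministic path depending linearly on $w$, and $B$ is the bridge from $0$ to $0$. Girsanov's theorem, conditioned on the endpoint, gives
$$e^{R(w)}=\mathbb E\,e^{\Phi(m^w+B)},\qquad \Phi(\omega)=\int_0^\Delta r(\omega)\cdot(d\omega-A\omega\,dt)-\frac12\int_0^\Delta|r(\omega)|^2dt.$$

Call a random variable $X$ *sub-Gaussian* if $\mathbb Ee^{cX^2}\le2$, with $c>0$ independent of $w$ and of the parameter $\tau$ below. We have $dB-AB\,dt=d\widetilde W+\phi_t\,dt$, where $\widetilde W$ is a Brownian motion and $\phi$ is a centered Gaussian process with $\mathbb E|\phi_t|\le C(\Delta-t)^{-1/2}$. By Fernique's theorem, $\int_0^\Delta|\phi_t|dt$ is sub-Gaussian. Hence so is the integral of any uniformly bounded adapted process against $dB-AB\,dt$.

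It follows that $\Phi(m^w+B)$ is a sub-Gaussian variable plus a term bounded by $C\lambda$. Therefore $|R|\le C\lambda$, and the probability measure $dQ=e^{\Phi-R}d\mathbb P$ satisfies $\mathbb E(dQ/d\mathbb P)^2\le e^{C\lambda}$. For sub-Gaussian $X$, Jensen and Cauchy–Schwarz give $\exp(\frac c2\mathbb E_QX^2)\le(2e^{C\lambda})^{1/2}$. Thus
$$\mathbb E_Q|X|\le C\sqrt\lambda.\tag{S2}$$

Fix a unit vector $\nu\in\mathbb R^{2n}$ and $0<\tau\le\Delta/3$. Let $\chi$ equal $1$ at $0$ and $\Delta$, vanish on $[\tau,\Delta-\tau]$, and be linear in between. Put $\ell=\chi m^\nu$.

The path $(1-\chi)m^\nu$ vanishes at both ends, and its squared Cameron–Martin norm is at most $C/\tau$. The Cameron–Martin formula therefore gives a centered Gaussian variable $G$, with $\mathbb EG^2\le C/\tau$, such that
$$e^{R(w+\epsilon\nu)}=\mathbb E\exp\Big(\Phi(m^w+\epsilon\ell+B)+\epsilon G-\tfrac12\epsilon^2\mathbb EG^2\Big).$$
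All exponential moments are locally bounded in $\epsilon$, so we may differentiate at $\epsilon=0$. With $\omega=m^w+B$,
$$D_\nu R=\mathbb E_Q\Big[G+\int (Dr(\omega)\ell)\cdot\big(d\omega-A\omega\,dt-r(\omega)\,dt\big)+\int r(\omega)\cdot(\dot\ell-A\ell)\,dt\Big].$$
The last integral is $O(1)$. The middle one is a sub-Gaussian variable plus $O(\lambda\tau)$, because $\ell$ is supported on a set of length $2\tau$. By (S2), $|D_\nu R|\le C(\sqrt{\lambda/\tau}+\lambda\tau)$. Take $\tau=\frac\Delta3\lambda^{-1/3}$. ∎

### S1.2 Factorizing Encoders Are Linear

**Lemma S2.** *A factorizing encoder is equivalent to a linear encoder in whose coordinates $\Sigma=I$.*

*Proof.* Let $\gamma=h^{-1}$. As in [16, 3], the Jacobian in (S1) cancels from likelihood ratios. Hence
$$t^{-1}\big[\log p(tx,y)-\log p(0,y)-\log p(tx,0)+\log p(0,0)\big]$$
is additive in $s$. By Lemma S1, it tends to $y^\top\Sigma^{-1}Tx$ as $t\to\infty$. So every linear function of $y$ is additive in $s$, and $\gamma(s)=\sum_k\gamma_k(s_k)$ for some $C^1$ curves $\gamma_k$.

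Write $s=(s_1,\bar s)$ and $\gamma(s)=\gamma_1(s_1)+v(\bar s)$. Expansion along the first column gives $\det D\gamma=\gamma_1'(s_1)\cdot N(\bar s)\neq0$, with a cofactor vector $N(\bar s)\in\mathbb R^n$.

Since $\gamma$ is proper, $|\gamma_1(s_1)|\to\infty$ as $s_1\to\infty$. Choose a sequence along which $\gamma_1/|\gamma_1|\to e$, and put $l(y)=e^\top\Sigma^{-1}y$. By (S1) with $x=0$, the ratio of the encoded densities at $(s_1,\bar s)$ and $(s_1,\tilde s)$ does not depend on $s_1$. Lemma S1 then gives, along our sequence,
$$\log\left|\frac{\gamma_1'\cdot N(\bar s)}{\gamma_1'\cdot N(\tilde s)}\right|=|\gamma_1|\,\big(l(v(\bar s))-l(v(\tilde s))+o(1)\big).\tag{S3}$$

Suppose that $l\circ v$ is not constant. Being continuous, it takes distinct values at some $n+1$ points $\bar s^0,\dots,\bar s^n$. There is a nontrivial relation $\sum_ic_iN(\bar s^i)=0$, so $\sum_ic_i\,\gamma_1'\cdot N(\bar s^i)=0$. By (S3), one nonzero term of this sum eventually dominates all the others, which is impossible.

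Hence $l(\gamma(s))$ is a function of $s_1$ alone. This function is onto $\mathbb R$ and has nonvanishing derivative, because $l\ne0$ and $\gamma$ is a diffeomorphism. The same argument applies to each coordinate, so $h$ is equivalent to a linear encoder.

In these linear coordinates, $t^{-2}\log p(0,ty)$ is additive and tends to $-\frac12y^\top\Sigma^{-1}y$. Thus $\Sigma$ is diagonal, and rescaling gives $\Sigma=I$. ∎

### S1.3 An Invariant Subspace

Model (A) is preserved by linear maps. From now on we assume that $h$ is the identity and $\Sigma=I$, so that $R$ is additive in $y$. Define the linear maps
$$u(w)=y-Tx,\qquad Hw=(Ax+aT^\top u,\ Ay+au).$$
For $\nu=(x^\nu,y^\nu)$ we write $u^\nu=u(\nu)$. Integrating the derivative of $e^{tA}ae^{tA^\top}$ gives
$$TaT^\top-a=A+A^\top.\tag{S4}$$
In the coordinates $(y,u)$, the flow of $H$ is therefore $\dot y=Ay+au$, $\dot u=-A^\top u$. Variation of constants gives $y(0)=Ty(-\Delta)+\Sigma u(0)$. Since $\Sigma=I$,
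$$\text{the $y$-component of }e^{-\Delta H}w\text{ is }x.\tag{S5}$$

Now subtract $L^0_xp^0/p^0=L_y^{0*}p^0/p^0$ from $L_xp/p=L_y^*p/p$, where $L^0$ is the generator with $r=0$. We have $\nabla_x\log p^0=T^\top u$ and $\nabla_y\log p^0=-u$. With $\Box=\frac12a:(\nabla_y^2-\nabla_x^2)$, the result is
$$\begin{aligned}Hw\cdot\nabla R-u\cdot r(y)={}&\Box R+\tfrac12|\nabla_yR|_a^2-\tfrac12|\nabla_xR|_a^2-r(y)\cdot\nabla_yR\\&-r(x)\cdot(\nabla_xR+T^\top u)-\operatorname{div}r(y).\end{aligned}$$
Fix $k$ and put $\psi=\partial_{y_k}R$, which depends only on $(x,y_k)$. Differentiating in $y_k$ and using Lemma S1, we obtain
$$\big|Hw\cdot\nabla\psi-u\cdot\partial_kr(y)-\Box\psi\big|\le C(1+|w|)^{2/3}(1+|\nabla\psi|).\tag{S6}$$

Let $\mathcal N$ be the linear space of all $\nu\in\mathbb R^{2n}$ such that $D_\nu\psi(w)=\sigma'(y_k)$ for some $\sigma\in C_b^\infty(\mathbb R)$ and all $w$. It contains $\mathcal N_0=\{0\}\times e_k^\perp$.

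**Lemma S3.** *There is $\rho\in C_b^\infty(\mathbb R)$ such that $\Psi=\psi-\rho(y_k)$ is invariant under translations by $\mathcal N$. Moreover, $H\mathcal N\subset\mathcal N$. For $\nu\in\mathbb R^{2n}$ put*
$$F_\nu(y)=u^\nu\cdot r(y)-(Ay^\nu+au^\nu)_k\,\rho(y_k).$$
*Then*
$$\lim_{t\to\infty}\partial_kF_\nu(y+ty^\nu)=0\qquad\text{for all }\nu\in\mathcal N,\ y\in\mathbb R^n.\tag{S7}$$

*Proof.* If $\nu\in\mathcal N$ and $y_k^\nu=0$, then $\psi(w+t\nu)=\psi(w)+t\sigma'(y_k)$. Lemma S1 forces $\sigma'=0$. By linearity, there is one $\rho\in C_b^\infty$ with $D_\nu\psi=y_k^\nu\rho'(y_k)$ for all $\nu\in\mathcal N$. We take $\rho=0$ if $y_k^\nu$ vanishes on $\mathcal N$. This proves the first claim.

Let $\nu\in\mathcal N$. By the first claim, the first and second derivatives of $\psi$ are bounded along each line $w+t\nu$. Evaluate (S6) on this line, divide by $t$, and let $t\to\infty$. This gives
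$$D_{H\nu}\Psi(w)=\lim_{t\to\infty}\partial_kF_\nu(y+ty^\nu).\tag{S8}$$
By Arzelà–Ascoli, some sequence of translates $F_\nu(\cdot+t_iy^\nu)$, with $t_i\to\infty$, converges locally with all derivatives to a function $F\in C_b^\infty$. So $D_{H\nu}\Psi(w)=\partial_kF(y)$ for all $w$.

The left side does not depend on $y_j$ for $j\ne k$, so it equals $\partial_kF(y_ke_k)$. Hence $H\nu\in\mathcal N$. Then $D_{H\nu}\Psi=0$, and (S8) becomes (S7). ∎

### S1.4 Structure of the Drift

Call $k$ *isolated* if $A_{jk}=A_{kj}=a_{jk}=0$ for all $j\ne k$.

**Lemma S4.** *We have $r=a\theta$ with $\theta(z)=(\theta_1(z_1),\dots,\theta_n(z_n))$. Let $K$ be the set of $k$ for which $\theta_k$ is not constant. The coordinates $Z_k$, $k\in K$, are autonomous scalar diffusions with independent noises. For each $k\in K$, either $k$ is isolated or $Z_k/\sqrt{a_{kk}}$ has a Beneš drift.*

*Proof.* Since $H(0,y)=(aT^\top y,(A+a)y)$, the subspace $\mathcal N_0+H\mathcal N_0$ of $\mathcal N$ has dimension $2n-2$. Its $x$-projection has dimension $n-1$. We say that $k$ has *type I* if $\dim\mathcal N=2n-2$, and *type II* otherwise.

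**Step 1: for type I, $\partial_kr$ is parallel to $ae_k$.** By (S5) and $H$-invariance, the $x$- and $y$-projections of $\mathcal N$ coincide. The first has dimension $n-1$, and the second contains $e_k^\perp$. Hence
$$\mathcal N=e_k^\perp\times e_k^\perp,\qquad\rho=0.\tag{S9}$$
Take $\nu=(x^\nu,0)$ with $x^\nu\perp e_k$. Then (S7) gives $u^\nu\cdot\partial_kr=0$, and $H\nu\in\mathcal N$ gives $u^\nu\cdot ae_k=0$. The vectors $u^\nu=-Tx^\nu$ fill a hyperplane, which proves the claim.

**Step 2: for type II, $\partial_kr=\rho'(y_k)\,ae_k$.** Fix $w$ and any $\nu=(x^\nu,0)$. Put
$$c=\partial_kF_\nu(y)=u^\nu\cdot\big(\partial_kr(y)-\rho'(y_k)ae_k\big).$$
As $u^\nu$ ranges over $\mathbb R^n$, it suffices to show that $c=0$. If $\nu\in\mathcal N$, this is (S7).

Otherwise $\mathbb R^{2n}=\mathcal N\oplus\mathbb R\nu$. Put $\varphi(t)=\Psi(w+t\nu)$. The first and second partial derivatives of $\Psi$ at $w+t\nu$ are constant multiples of $\varphi'(t)$ and $\varphi''(t)$, respectively. So (S6) gives a constant $c_*$ with
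$$|c_*\varphi''(t)+ct|\le Ct|\varphi'(t)|+Ct^{2/3}\qquad(t\ge1).$$
Suppose $c\ne0$, and put $\epsilon=|c|/(2C)$. For large $t$, the condition $|\varphi'|\le\epsilon$ implies $c_*\varphi''/c\le-t/4$. Thus $\varphi'$ can move through $[-\epsilon,\epsilon]$ in only one direction, and with speed bounded below. It eventually stays outside this interval. Then $|\varphi|$ grows at least linearly, contradicting Lemma S1.

**Step 3: autonomy.** By Steps 1 and 2, $\theta=a^{-1}r$ has a diagonal Jacobian, which proves the first assertion. Let $k\in K$ and $j\ne k$. For $\nu=(0,e_j)$, (S7) reads
$$a_{jk}\theta_k'(y_k)=(A_{kj}+a_{kj})\rho'(y_k).$$

For type II we have $\rho'=\theta_k'\not\equiv0$, so $A_{kj}=0$.

For type I we have $\rho=0$, so $a_{jk}=0$ for all $j\ne k$. Then $H(0,e_j)\in\mathcal N$ and (S9) give $T_{jk}=A_{kj}=0$. Thus $e_k$ is an eigenvector of $a$, $T$, $A^\top$ and $T^\top$. By (S4) it is also an eigenvector of $A$, so $k$ is isolated.

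In both cases $A^\top e_k=A_{kk}e_k$. For distinct $j,k\in K$ we obtain
$$0=\Sigma_{jk}=a_{jk}\int_0^\Delta e^{(A_{jj}+A_{kk})t}dt,$$
so $a_{jk}=0$. The drift of $Z_k$ is therefore $\beta(z_k)=A_{kk}z_k+a_{kk}\theta_k(z_k)+\text{const}$. This proves the second assertion.

**Step 4: the Riccati equation.** Let $k\in K$ have type II. In this step $x$ and $y$ stand for the scalars $x_k$ and $y_k$. Put $\alpha=a_{kk}$, $U'=\beta/\alpha$ and $V=\beta'+\beta^2/\alpha$. Let $q$ be the transition density of $Z_k$ at time $\Delta$, and set
$$\ell(x,y)=\log q(x,y)+U(x)-U(y).$$
A scalar diffusion is reversible with respect to its speed measure $e^{2U}dx$, so $\ell$ is symmetric. The two Kolmogorov equations give
$$V(x)-V(y)=\alpha\,(\ell_{xx}+\ell_x^2-\ell_{yy}-\ell_y^2).\tag{S10}$$

Since $p$ is the product of its marginals, $\ell_y-\Psi$ is affine. The hyperplane $\{y_k^\nu=0\}$ is not $H$-invariant, because $aT$ is invertible. So $\mathcal N$, which has codimension at most one, contains a vector with $y_k^\nu=1$.

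Consequently $\ell_{xy}$ and $\ell_{yy}$ are constant along some direction $(\kappa,1)$. By symmetry, $\ell_{xy}$ and $\ell_{xx}$ are constant along $(1,\kappa)$. If $\kappa^2\ne1$, then $\ell_{xy}$ is constant. In that case $\ell_{yy}$ does not depend on $x$, so it is constant too, and likewise $\ell_{xx}$.

In every case, the Hessian of $\ell$ is constant along $(\varepsilon,1)$ for some sign $\varepsilon$. On lines with this direction, the right side of (S10) is a polynomial of degree at most two. Hence $\varepsilon V'''(x)=V'''(y)$ for all $x,y$, and $V$ is a polynomial. Since $V(z)=O(1+z^2)$, its degree is at most two. Rescaling by $\sqrt\alpha$ gives the Beneš condition. ∎

### S1.5 Proof of Theorem 1

The last assertion is Lemma S2, and (2) clearly implies (1) in the list of statements.

**Statement 1 implies statement 3.** Use the coordinates of Lemma S4, and put
$$\xi_k=\frac{Z_k}{\sqrt{a_{kk}}}\quad(k\in K),\qquad\zeta_j=Z_j-\sum_{k\in K}\frac{a_{jk}}{a_{kk}}Z_k\quad(j\notin K).$$
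The noise of $\zeta$ is nondegenerate and independent of the noise of $\xi$. The function $r_j-\sum_{k\in K}(a_{jk}/a_{kk})r_k$ is constant, so the drift of $\zeta$ is affine in $(\xi,\zeta)$. It does not involve $\xi_k$ when $k$ is isolated. Whitening the noise of $\zeta$ gives equation (2).

**Statement 3 implies statement 2.** By Girsanov's theorem and Itô's formula, a bridge of $\xi_k$ has density proportional to
$$\exp\Big(-\frac12\int_0^\Delta(\beta_k'+\beta_k^2)(\omega_t)\,dt\Big)$$
with respect to the Brownian bridge with the same endpoints. For a Beneš drift in model (A), the integrand is a polynomial of degree at most two that is bounded below. The bridge is then Gaussian, with fixed covariance and with mean affine in the endpoints.

The variable $\zeta_\Delta$ is an affine function of $\zeta_0$ and of these bridges, plus an independent nondegenerate Gaussian vector. Hence
$$\zeta_\Delta\mid(Z_0,\xi_\Delta)\ \sim\ N(M_0Z_0+M_1\xi_\Delta+c,\ S)\tag{S11}$$
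for constant $M_0,M_1,c$ and $S\succ0$. The linear encoder $(\xi,S^{-1/2}(\zeta-M_1\xi))$ factorizes $Z$ at $\Delta$. ∎

### S1.6 Proofs of Corollaries 1 and 2 and Proposition 1

*Corollary 1.* Work in the encoded coordinates of Lemma S4. The coordinates in $K$ are autonomous. By (S11), the remaining coordinates at time $\Delta$ are conditionally Gaussian, with fixed covariance and with mean affine in $(Z_0,\xi_\Delta)$. By factorization, this mean does not involve $\xi_\Delta$. This proves the first assertion.

In any component-wise parametrization, the log density of such a Gaussian coordinate is $\phi(\hat z_{k,i})\mu(\hat z_{i-1})$ plus terms that depend on only one of the two arguments. So $\mathbf v_k$ and $\mathring{\mathbf v}_k$ are linearly dependent at each value of $\hat z_i$. The linear independence condition thus forces $K=\{1,\dots,n\}$, and the process is decoupled. ∎

*Corollary 2.* Suppose that some $\xi_k$, $k\in K$, has a Beneš drift $\beta$. It has a stationary law, so its speed measure is finite. Thus $\varphi=\exp\int\beta$ is a positive $L^2$ solution of $\varphi''=(\beta'+\beta^2)\varphi$.

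No such solution exists if $\beta'+\beta^2$ is constant. Otherwise $\varphi$ is the ground state of a harmonic oscillator, and hence Gaussian. Then $\beta$ is affine and the bounded function $\theta_k$ is constant, contradicting $k\in K$.

So every $k\in K$ is isolated, and the remaining coordinates form an independent Ornstein–Uhlenbeck process. Conversely, any such product is factorized by whitening. If the Ornstein–Uhlenbeck block has dimension at least two, rotating it gives inequivalent factorizing encoders, as in [3, Proposition 1]. Otherwise the process is decoupled. ∎

*Proposition 1.* Since $\tanh'+\tanh^2=1$, the bridges of $\xi$ are Brownian. Hence $\int_0^\Delta\xi_t\,dt-\frac\Delta2(\xi_0+\xi_\Delta)$ has law $N(0,\Delta^3/12)$ and is independent of the endpoints. This gives the stated transition and the factorization.

By Theorem 1, any other factorizing encoder may be taken linear. The variable $\xi_\Delta$ is a nontrivial mixture of two Gaussians, so it is not Gaussian. By the Darmois–Skitovich theorem, it cannot occur in both of two independent linear forms in $(\xi_\Delta,\hat\zeta_\Delta)$. One form is therefore a multiple of $\hat\zeta$. Zero correlation makes the other a multiple of $\xi$. ∎

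## S2 Proofs for Heterogeneous Noise

### S2.1 Heat Kernel Estimates

Let $d$ be the distance of the Riemannian metric $a^{-1}$. This metric is complete, has bounded curvature, and is comparable to the Euclidean metric. The generator is half the Laplace–Beltrami operator plus a bounded vector field with bounded covariant derivative. It therefore satisfies a curvature-dimension condition with finite constants.

We use three standard estimates, where $P_t$ is the transition semigroup.

- **(F1) Gaussian bounds** [17, 18]. For $t,\epsilon>0$ and all $x,y$,
$$\big|\log p_t(x,y)+d(x,y)^2/(2t)\big|\le\epsilon\,d(x,y)^2+C_{t,\epsilon}.$$
- **(F2) Li–Yau inequality** [17, 19]. For $\alpha>1$,
$$|\nabla_x\log p_t|_a^2\le2\alpha\,\partial_t\log p_t+C_\alpha(1+1/t).$$
- **(F3) Reverse logarithmic Sobolev inequality** [20, §2.3]. For bounded positive $f$ and $\tau>0$,
$$|\nabla\log P_\tau f|_a^2\le\frac{2e^{C\tau}}\tau\Big(\frac{P_\tau(f\log f)}{P_\tau f}-\log P_\tau f\Big).$$

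Put
$$\lambda(y)=\frac{d(0,y)}\Delta,\qquad f^y(x)=\frac{\log p(x,y)-\log p(0,y)}{\lambda(y)}.$$
The next lemma shows that limits of $f^y$ behave like Busemann functions.

**Lemma S5.** *Every sequence $y\to\infty$ has a subsequence along which $f^y$ converges locally uniformly. The limit $f$ is Lipschitz and satisfies $|\nabla f|_a=1$ almost everywhere. Its gradient is continuous on the set where it exists.*

*Proof.* All estimates below are uniform for $x$ in a compact set. Fix $0<\tau<\Delta$, and let $Q$ be the law of the bridge from $x$ to $y$. By Girsanov's theorem, its entropy on $[0,\tau]$ relative to the unconditioned law is
$$\mathcal E=\mathbb E_Q\log\frac{p_{\Delta-\tau}(Z_\tau,y)}{p(x,y)}=\frac12\,\mathbb E_Q\int_0^\tau|\nabla_x\log p_{\Delta-t}(Z_t,y)|_a^2\,dt.\tag{S12}$$

Under $Q$, the variable $Z_\tau$ has density $p_\tau(x,z)p_{\Delta-\tau}(z,y)/p(x,y)$. Write $d_0=d(x,y)$, $d_1=d(x,z)$ and $d_2=d(z,y)$. Since $d_1+d_2\ge d_0$,
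$$\frac{d_1^2}\tau+\frac{d_2^2}{\Delta-\tau}-\frac{d_0^2}\Delta\ \ge\ D^2:=\frac{(d_1-\tau d_0/\Delta)^2}\tau+\frac{(d_2-(\Delta-\tau)d_0/\Delta)^2}{\Delta-\tau}.$$
By (F1), the density is at most $C_\epsilon\exp(-D^2/4+\epsilon d_0^2)$ for every $\epsilon>0$. Balls have polynomial volume growth, so $\mathbb E_QD^2=o(d_0^2)$. Applying (F1) to the first expression in (S12) now gives
$$\mathcal E=(\tau/2+o(1))\lambda^2.$$

Apply (F3) to $p_{\Delta-\tau}(\cdot,y)$. Since $\tau$ is arbitrary, we obtain $|\nabla f^y|_a\le1+o(1)$. Thus a subsequence converges to a function $f$ that is $1$-Lipschitz for $d$.

Differentiating the Chapman–Kolmogorov equation gives, for $t\le\tau$,
$$\partial_s\log p_s(x,y)\big|_{s=\Delta}=\mathbb E_Q\big[\partial_s\log p_s(Z_t,y)\big|_{s=\Delta-t}\big].$$
Apply (F2) on the right and average over $t\in[0,\tau]$. By (S12), the left side is at least $\mathcal E/(\alpha\tau)-C$. It also equals $\lambda Lf^y+\frac12\lambda^2|\nabla f^y|_a^2$. Since $\alpha>1$ is arbitrary,
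$$2\lambda^{-1}Lf^y+|\nabla f^y|_a^2\ge1-o(1).$$

Suppose that $\varphi$ is smooth and $f-\varphi$ has a strict local maximum at $x_0$. Then $f^y-\varphi$ has local maxima tending to $x_0$. At these points $\nabla f^y=\nabla\varphi$ and $Lf^y\le L\varphi$. Hence $|\nabla\varphi(x_0)|_a\ge1$.

Together with the Lipschitz bound, this says that $-f$ is a viscosity solution of $|\nabla v|_a^2=1$. A Lipschitz viscosity solution for a smooth strictly convex Hamiltonian satisfies the equation wherever it is differentiable, and is locally semiconcave [21, §§5.2–5.3]. The gradient of a semiconcave function is continuous on its domain [21, §3.3]. ∎

### S2.2 Proof of Theorem 2

A decoupled process is factorized at every $\Delta$. Conversely, let $h$ factorize $Z$ at $\Delta$.

**Step 1: orthonormal gradients.** For large $m$, continuity and properness provide a point $s^k$ on the $k$-th coordinate axis such that $y^k=h^{-1}(s^k)$ has $\lambda(y^k)=m$. For $j\ne k$, put $y^{jk}=h^{-1}(s^j+s^k)$. These points tend to infinity with $m$. Put also $y^0=h^{-1}(0)$.

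By (S1), the quantity
$$\log p(x,y^{jk})+\log p(x,y^0)-\log p(x,y^j)-\log p(x,y^k)\tag{S13}$$
is a signed sum of four values of $\log|\det Dh|$. It is therefore independent of $x$, and it is $o(\lambda(y^{jk})^2+m^2)$. Taking $x=0$ and using (F1), we find $\lambda(y^{jk})^2=(2+o(1))m^2$.

Pass to a subsequence along which $f^{y^k}\to f_k$ and $f^{y^{jk}}\to f_{jk}$ for all $j\ne k$. Subtract from (S13) its value at $x=0$, and divide by $m$. In the limit,
$$\sqrt2\,f_{jk}=f_j+f_k.$$
All three functions have unit gradient almost everywhere. So $F=(f_1,\dots,f_n)$ satisfies $DF\,a\,DF^\top=I$ almost everywhere.

**Step 2: flatness.** Let $x_0$ be a point where $F$ is differentiable and this identity holds. By Lemma S5, on a small ball around $x_0$ the matrix $DF$ is almost everywhere close to the invertible matrix $DF(x_0)$. Thus $F$ is a bi-Lipschitz homeomorphism from this ball onto an open set.

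Both $F$ and its inverse have isometric differentials almost everywhere, so both are locally $1$-Lipschitz between $d$ and the Euclidean distance. By the Myers–Steenrod theorem, $F$ is a smooth isometry near $x_0$. Such points are dense, so the curvature of $a^{-1}$ vanishes everywhere.

**Step 3: reduction to additive noise.** A complete, simply connected, flat manifold has a global isometry $\iota$ onto Euclidean space. It satisfies $D\iota\,a\,D\iota^\top=I$ and $\partial_i\partial_j\iota=\sum_k\Gamma_{ij}^k\partial_k\iota$, where the Christoffel symbols $\Gamma^k_{ij}$ belong to $C_b^\infty$. So all derivatives of positive order of $\iota$ and $\iota^{-1}$ are bounded.

Hence $\iota(Z)$ belongs to model (A) with $A=0$, and $h\circ\iota^{-1}$ factorizes it. In the coordinates of Lemma S2, its diffusion matrix is $I/\Delta$. By Lemma S4, its drift is $\theta/\Delta$, which is component-wise. These coordinates are equivalent to $h$, so $h(Z)$ is decoupled. ∎

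## S3 Proof of Theorem 3

For a block (3), the conditional covariance at time $\Delta$ is $\big(\int_0^\Delta e^{2\mu t}dt\big)I$. This proves sufficiency and the last assertion.

For necessity, work in the encoded coordinates. Let $f=f(z_j)$ and $\varphi=\varphi(z_k)$ be bounded and smooth, with $j\ne k$. Then $P_t(f\varphi)=P_tf\,P_t\varphi$ at $t=\Delta_i$.

The probability of leaving a fixed neighborhood of the starting point by time $t$ is $O(t^N)$ for every $N$. So $P_t$ has the pointwise asymptotic expansion $\sum_Nt^NL^N/N!$ on bounded smooth functions. Compare coefficients up to order three. With $\Gamma(f,\varphi)=\nabla f^\top a\nabla\varphi$, we obtain
$$\Gamma(f,\varphi)=0,\tag{S14}$$
$$\Gamma(Lf,\varphi)+\Gamma(f,L\varphi)=0,\tag{S15}$$
$$\Gamma(L^2f,\varphi)+2\Gamma(Lf,L\varphi)+\Gamma(f,L^2\varphi)=0.\tag{S16}$$
The derivatives of $f$ and $\varphi$ at a point can be prescribed freely, so each coefficient in these identities vanishes.

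By (S14), $a$ is diagonal. The coefficient of $f''\varphi'$ in (S15) gives $\partial_ka_{jj}=0$. A component-wise change of coordinates therefore makes $a=I$ on a product of intervals.

Put $J_{jk}=\partial_kb_j$. Then (S15) gives $J_{jk}+J_{kj}=0$ for $j\ne k$. Next,
$$L^2f=\tfrac14f''''+b_jf'''+(b_j^2+J_{jj})f''+(Lb_j)f',\qquad\nabla Lf=(\tfrac12f'''+b_jf'')e_j+f'\nabla b_j.$$
The coefficient of $f''\varphi'$ in (S16) is $\partial_kJ_{jj}+2b_j(J_{jk}+J_{kj})$. So $\partial_kJ_{jj}=\partial_jJ_{jk}=0$. By antisymmetry, $\partial_kJ_{jk}=0$ as well.

For distinct $j,k,l$, the expression $\partial_lJ_{jk}$ is symmetric in $(k,l)$ and antisymmetric in $(j,k)$, so it vanishes. Thus $J=D+\Omega$, where $\Omega$ is constant and antisymmetric, and $D$ is diagonal with $D_{jj}$ depending only on $z_j$.

Finally, the coefficient of $f'\varphi'$ in (S16) is
$$\big(J^2+(J^\top)^2+2JJ^\top\big)_{jk}=2\Omega_{jk}(D_{kk}-D_{jj}).$$
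Whenever $\Omega_{jk}\ne0$, the functions $D_{jj}(z_j)$ and $D_{kk}(z_k)$ are therefore equal to one constant. The connected components of the graph $\{\{j,k\}:\Omega_{jk}\ne0\}$ are autonomous independent blocks, and each block with more than one coordinate has the form (3). Its intervals are whole lines, since a nondegenerate Ornstein–Uhlenbeck process has full support. ∎
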